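\documentclass[reqno,11pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amssymb}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\sm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Universal stabilization over $H^\infty$]{No single controller stabilizes all discrete-time stabilizable plants over $H^\infty$}
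\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask whether one nonlinear controller can stabilize every strictly causal discrete-time plant that is stabilizable over $H^\infty$. The answer is no. For each $b<(1+e^2)^{-1/2}\approx0.345$ and each causal, possibly randomized, controller, there is a real scalar plant with stability margin at least $b$ whose closed-loop response to an impulse almost surely has infinite energy. We then find the order of growth that feedback can guarantee. For given numbers of inputs and outputs, one controller keeps the energy produced up to time $t$ by an $\ell^2$ disturbance within $t^{O(\log(2/b))}$, for every plant of margin $b$. For small $b$, no deterministic controller improves this exponent by more than a constant factor. For the dilated plants $P(rz)$, with $b$ small and $r$ near $1$, the optimal worst-case $\ell^2$ gain is $(1-r)^{-\Theta(\log(1/b))}$.
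\end{abstract}

\maketitle

\section{Introduction}

Let $H^\infty$ be the algebra of bounded holomorphic functions in the unit disk $\mD$. A {\em plant} is a $p\times m$ matrix $P$ over its field of fractions. An $m\times p$ matrix $C$ over the same field {\em stabilizes} $P$ if
$$
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
$$
has entries in $H^\infty$. The {\em stability margin} is then $\mu_{P,C}:=\|H(P,C)\|_\infty^{-1}$.

In practice $P$ is not known exactly. The $\nu$-metric of Vinnicombe \cite{Vin} measures how much ignorance one linear controller can tolerate, through the inequality
$$
\mu_{P,C}\geq \mu_{P_0,C}-d_\nu(P_0,P).
$$
Ball and Sasane \cite{BalSas} extended it to several classes of nonrational plants. Sasane \cite{Sas} then used the dilations $f(rz)$, $r<1$, to propose a formula for it on the set $\mS(H^\infty,p,m)$ of all stabilizable plants.

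One may also ask how much ignorance feedback {\em of any kind} can tolerate. Let us read $z$ as the unit delay, and allow the controller to be any causal rule, so that it may probe the plant and learn. Is it enough to know that the plant belongs to $\mS(H^\infty,p,m)$? If not, is it enough to know in addition a lower bound on its achievable margin?

For rational plants, very little prior knowledge is needed, as M{\aa}rtensson \cite{Mar} discovered. His switching method was carried over in \cite{LogMar} to infinite-dimensional systems that admit finite-dimensional stabilizing controllers; see also the survey \cite{LogTow}. In \cite{And}, the $\nu$-metric is used to cover a set of plants by finitely many linear controllers, among which one can switch. These methods search a countable list. In contrast, $\mS(H^\infty,1,1)$ contains uncountably many plants at mutual $\nu$-distance $1$ \cite[\S4.2]{Sas}. This does not settle the matter, since only $t$ Taylor coefficients of the plant have acted by time $t$, and a controller might learn them as it goes.

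In this article we answer both questions in the negative, and determine what can be achieved instead. Let $\mS_b$ be the set of strictly causal plants $P$ with $\mu_{P,C}\geq b$ for some $C$. Let $d$ be the disturbance, $w$ the pair of signals at the controller, and $\|\cdot\|_t$ the $\ell^2$ norm up to time $t$. Below, $c$ and $b_0$ are positive absolute constants, and $K$ depends only on $p+m$.
\begin{enumerate}
\item If $b<(1+e^2)^{-1/2}$, then every controller fails to keep $w$ in $\ell^2$ for some real plant in $\mS_b$, with $d$ a single impulse. This holds almost surely for randomized controllers, even if they are told the impulse response up to the present time (Theorem~\ref{thm_no}).
\item If $b\leq b_0$, then for every deterministic controller, some plant in $\mS_b$ and some unit impulse give $\|w\|_t\geq t^{c\log(1/b)}$ for infinitely many $t$ (Theorem~\ref{thm_lower}).
\item One deterministic controller, which does not know $b$, achieves $\|w\|_t=O(t^{K\log(2/b)})$ for all $b$, all $P\in\mS_b$ and all $d\in\ell^2$ (Theorem~\ref{thm_upper}).
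\item If $b\leq b_0$ and $r$ is close enough to $1$, then the least $\ell^2$ gain that a deterministic controller can guarantee for all the plants $P(rz)$, $P\in\mS_b$, lies between $(1-r)^{-c\log(1/b)}$ and $(1-r)^{-K\log(2/b)}$ (Theorem~\ref{thm_dilated}).
\end{enumerate}
The order of the plant appears in none of these bounds. This may be compared with the bounds of Chen and Hazan \cite{CheHaz} for unknown finite-dimensional systems, which are exponential in the dimension. A limit on the capability of arbitrary feedback was found by Xie and Guo \cite{XieGuo} for nonlinear plants. The limit in (1) occurs for linear time-invariant plants, each of which is easy to control once it is known. We do not know whether one controller can stabilize all of $\mS_b$ when $(1+e^2)^{-1/2}\leq b<1$.

Several ideas in the proofs are borrowed. For (1) we alternate the Youla parametrization with its dual \cite{Vid}, and insert the substitution $\lambda=z^N$ from the theory of analytic disks and analytic martingales \cite{Pol,BuSch}. For (3) we use probes of geometrically increasing size, as in \cite{CheHaz}, and models chosen to be consistent with the data, as in \cite{Ho}. The dependence on the order is removed by measuring the data in the quotient algebras $H^\infty/z^tH^\infty$. We make no claim about the computational cost of the resulting controller.

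The remaining sections are arranged as follows.
\begin{enumerate}
\item Section~\ref{sec_setup} fixes the setup.
\item Section~\ref{sec_no} shows that there is no universal controller.
\item Section~\ref{sec_lower} proves the lower bound on the growth.
\item Section~\ref{sec_upper} proves the upper bound and treats the dilated plants.
\item Section~\ref{sec_example} gives a numerical example.
\end{enumerate}

\section{The setup}\label{sec_setup}

We put $n:=p+m$ and $\mT:=\partial\mD$. Integrals over $\mT$ are taken with respect to normalized arc length. The Euclidean norm and the induced matrix norm are both denoted by $|\cdot|$. We call a power series {\em real} if its coefficients are real.

\subsection{Signals}
A signal is a sequence $(w_t)_{t\geq0}$ of complex vectors, identified with the formal series $\sum w_tz^t$. We write
$$
w_{<t}:=\sum_{s<t}w_sz^s,\qquad \|w\|_t:=\Big(\sum_{s<t}|w_s|^2\Big)^{1/2},\qquad \|w\|_{\ell^2}:=\sup_t\|w\|_t .
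$$
If $F$ has entries in $H^\infty$, then $\|Fw\|_t\leq\|F\|_\infty\|w\|_t$.

\subsection{The notation $\mS_b$}
A plant is {\em strictly causal} if it is holomorphic at $0$ and vanishes there. For $0<b\leq1$, $\mS_b=\mS_b(p,m)$ is the set of strictly causal plants $P$ such that $\mu_{P,C}\geq b$ for some stabilizing $C$. Every strictly causal stabilizable plant belongs to some $\mS_b$.

\subsection{Controllers}
A {\em controller} is an arbitrary sequence of maps
$$
u_t=c_t(y_0,\dots,y_t)\in\mC^m\qquad (y_0,\dots,y_t\in\mC^p).
$$
Any signal $w=\sm{y\\u}$ obeying these equations is a {\em trajectory} of the controller. Given a strictly causal plant $P$ and a disturbance $d=\sm{d^y\\d^u}$, exactly one trajectory satisfies the closed-loop equation
$$
y-d^y=P(u-d^u).
$$
The signal $x:=w-d$ lies in the graph of $P$. Hence $H(P,C)x=x$ for every stabilizing $C$.

Our lower bounds hold for more powerful controllers. A controller is {\em informed} if $c_t$ may also depend on $P$ modulo $z^{t+1}$. It is {\em randomized} if $c_t$ may also depend on a random seed, and is jointly measurable in the seed and $y_0,\dots,y_t$. Controllers are deterministic and uninformed unless we say otherwise. In all cases, for a fixed $d$ and a fixed seed, the closed-loop signals of two plants satisfy
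\begin{equation}\label{eq_causal}
P\equiv P' \bmod z^T\quad\Longrightarrow\quad x\equiv x' \bmod z^T .
\end{equation}

\begin{remark}
We prove the lower bounds for $p=m=1$. They follow for all sizes by placing the scalar plant in the upper left corner of a zero matrix, which preserves membership of $\mS_b$. Since they use real plants and disturbances, they also apply to controllers defined only on real signals.
\end{remark}

\subsection{The notation $\calM_b$}
$\calM_b$ is the set of pairs $(\tG,Y)$ of matrices over $H^\infty$, of sizes $p\times n$ and $n\times p$, such that
$$
\tG=\begin{bmatrix}-\tD&\tN\end{bmatrix},\quad \tN(0)=0,\quad \tG Y=I,\quad \|\tG\|_\infty\leq1,\quad \|Y\|_\infty\leq1/b .
$$
The upper $p\times p$ block $Y_1$ of $Y$ then satisfies $Y_1(0)=-\tD(0)^{-1}$. We call $(\tG,Y)$ a {\em model} of the plant $\tD^{-1}\tN$. The coefficient $(\tG w)_t$ does not involve $u_t$, and solving for $y_t$ gives
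\begin{equation}\label{eq_step}
|y_t|\leq b^{-1}\big(|(\tG w)_t|+\|w\|_t\big).
\end{equation}
In the closed loop $\tG w=\tG d$, and so $\|\tG w\|_t\leq\|d\|_t$.

The following fact is standard.

\begin{lemma}\label{lem_model}
A plant belongs to $\mS_b$ if and only if it has a model in $\calM_b$. The set $\mS_b$ is closed under coefficientwise limits.
\end{lemma}

\begin{proof}
We use that $|H|=|I-H|$ for every idempotent matrix $H\neq0,I$.

Let $H=H(P,C)$ have norm at most $1/b$. A stabilizable plant has a normalized left coprime factorization \cite{Smi,Mik}. Thus $P=\tD^{-1}\tN$, where $\tG\tG^*=I$ almost everywhere on $\mT$, and $\tG$ has a right inverse $Y_0$ over $H^\infty$. Put $Y:=(I-H)Y_0$. The range of $H$ is the kernel of $\tG$, so $\tG Y=I$ and $Y\tG=I-H$. Hence $\|Y\|_\infty=\|I-H\|_\infty\leq1/b$.

Conversely, given a model with $Y=\sm{Y_1\\Y_2}$, we have $H(P,Y_2Y_1^{-1})=I-Y\tG$. The last claim follows by applying Montel's theorem to the models.
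\end{proof}

\section{There is no universal controller}\label{sec_no}

In this section $p=m=1$ and $0<b<(1+e^2)^{-1/2}$, so that
$$
R:=\sqrt{b^{-2}-1}>e .
$$
We build the plant together with a linear controller that certifies its margin, by alternating two steps. The first changes the plant. It increases the energy of $x$ on a set of frequencies, at the price of some margin. The second changes only the certificate, and so has no effect on $x$. It restores the margin on most of that set.

\begin{notation}
For a rank one idempotent $H\in\mC^{2\times2}$, put $\xi(H):=\sqrt{|H|^2-1}$. Then
$$
\Pi_{\rm r}:=HH^*/|H|^2\quad\textrm{and}\quad \Pi_{\rm k}:=H^*H/|H|^2
$$
are the orthogonal projections with the same range as $H$ and the same kernel as $H$, respectively.
\end{notation}

Let $\lambda\in\mC$ and $\xi=\xi(H)$. In two suitable orthonormal bases,
$$
\Pi_{\rm r}+\lambda(H-\Pi_{\rm r})=\begin{bmatrix}1&\lambda\xi\\0&0\end{bmatrix},\qquad
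\Pi_{\rm k}+\lambda(H-\Pi_{\rm k})=\begin{bmatrix}0&\lambda\xi\\0&1\end{bmatrix}.
$$
So both operations multiply $\xi$ by $|\lambda|$. Moreover, each vector $x$ in the range of the second matrix satisfies
\begin{equation}\label{eq_ratio}
|x|^2=\frac{1+|\lambda|^2\xi^2}{1+\xi^2}\,|Hx|^2 .
\end{equation}

\begin{definition}
A real $2\times2$ polynomial matrix $H$ is {\em admissible} if $H^2=H$, $H(0)=\sm{0&0\\0&1}$, and $\xi(H(\omega))<R$ for all $\omega\in\mT$. For an open interval $L$, we set
$$
U(H,L):=\{\omega\in\mT:\xi(H(\omega))\in L\}.
$$
\end{definition}

An admissible $H$ has trace $1$ and determinant $0$. Hence $H=H(P,C)$ with $P=H_{12}/H_{22}$ and $C=-H_{21}/H_{22}$. We call this $P\in\mS_b$ the plant of $H$.

\begin{lemma}\label{lem_disc}
Let $H$ be admissible, and let $L$ be an open interval. Let $\varphi$ be a real function in the disk algebra with $\varphi(0)=1$ and $\|\varphi\|_\infty\sup L<R$. Let $\Pi$ be either $\Pi_{\rm r}$ or $\Pi_{\rm k}$, formed pointwise on $\mT$. Then there are admissible $H_k$ and integers $N_k\to\infty$ such that:
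\begin{enumerate}
\item for each $T$, $H_k\equiv H\bmod z^T$ for all large $k$;
\item uniformly on compact subsets of $U(H,L)$,
$$
H_k(\omega)-\Pi(\omega)-\varphi(\omega^{N_k})\big(H(\omega)-\Pi(\omega)\big)\to0;
$$
\item if $\Pi=\Pi_{\rm r}$, then $H_k$ has the same plant as $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $U:=U(H,L)$ is open and invariant under conjugation. Take continuous functions $\chi_k:\mT\to[0,1]$, supported in $U$, with $\chi_k(\overline\omega)=\chi_k(\omega)$, which are eventually $1$ on each compact subset of $U$. Put
$$
F_k(\omega,\lambda):=\big(\varphi(\chi_k(\omega)\lambda)-1\big)\big(H(\omega)-\Pi(\omega)\big).
$$
This function is continuous on $\mT\times\overline\mD$, holomorphic in $\lambda$, and zero at $\lambda=0$. Its Fourier coefficients on $\mT^2$ are real. By Fej\'er's theorem, it is within $1/k$ on $\mT^2$ of a sum
$$
\sum_{|i|\leq n_k}\ \sum_{1\leq j\leq n_k}A_{ij}\omega^i\lambda^j
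$$
with real matrices $A_{ij}$. Let $N_k:=n_k+k$, and substitute $\omega=z$, $\lambda=z^{N_k}$ in this sum. We obtain a real polynomial matrix $Q_k$ divisible by $z^k$. Define
$$
H_k:=\begin{cases}H+HQ_k(I-H)&\textrm{if }\Pi=\Pi_{\rm r},\\ H+(I-H)Q_kH&\textrm{if }\Pi=\Pi_{\rm k}.\end{cases}
$$
These are idempotents, with the same range as $H$ in the first case. This gives (1) and (3).

We have $H(H-\Pi_{\rm r})(I-H)=H-\Pi_{\rm r}$ and $(I-H)(H-\Pi_{\rm k})H=H-\Pi_{\rm k}$. Therefore, uniformly on $\mT$,
$$
H_k=\Pi+\varphi(\chi_k\omega^{N_k})(H-\Pi)+O(1/k).
$$
This gives (2). The value of $\xi$ at the main term is at most $\|\varphi\|_\infty\sup L<R$ on $U$, and at most $\max_\mT\xi(H)<R$ off $U$. So $H_k$ is admissible once finitely many $k$ are discarded.
\end{proof}

\subsection{Choice of the parameters}\label{subsec_param}
Fix $R_1\in(e,R)$. The function
$$
\alpha\mapsto\frac{1+\alpha^2}{2}\Big(1-\frac{\log\alpha}{\log R_1}\Big)
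$$
has value $1$ and derivative $1-1/\log R_1>0$ at $\alpha=1$. This is where the bound on $b$ is used. We can therefore choose $\alpha\in(1,R_1)$, then $0<\rho<1-\log\alpha/\log R_1$, and then a small open interval $J\ni1$, such that $R_1\sup J<R$ and
\begin{equation}\label{eq_gamma}
\gamma\rho>1,\quad\textrm{where }\gamma:=\inf_{s\in J}\frac{1+\alpha^2s^2}{1+s^2}.
\end{equation}

Let $\varphi_1(\lambda):=(1+\alpha\lambda)/(1+\lambda/\alpha)$. Then $\varphi_1(0)=1$, and $|\varphi_1|=\alpha$ on $\mT$.

Let $\Lambda\subset\mT$ be the arc of measure $\rho$ centred at $1$. By the choice of $\rho$,
$$
-\rho\log\alpha+(1-\rho)\log(R_1/\alpha)>0 .
$$
So there is a smooth function on $\mT$, invariant under conjugation and of mean zero, which equals $-\log\alpha$ on $\Lambda$ and is at most $\log(R_1/\alpha)$ everywhere. Take it as $\log|\varphi_2|$ for an outer function $\varphi_2$. We obtain a real $\varphi_2$ in the disk algebra with
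$$
\varphi_2(0)=1,\qquad \|\varphi_2\|_\infty\leq R_1/\alpha,\qquad |\varphi_2|=1/\alpha\ \textrm{ on }\Lambda .
$$

\subsection{Increasing the energy}
Fix an informed randomized controller. Take the impulse $d=\sm{0\\a}$, where $a\in(0,1)$. Then $y_0=0$, so $u_0$ depends neither on $a$ nor on the plant. We choose $a$ such that $u_0\neq a$ almost surely. Write $x_H$ for the signal $w-d$ in the closed loop with the plant of $H$. Almost surely, $x_H\neq0$ for all admissible $H$.

\begin{proposition}\label{prop_pump}
Let $H$ be admissible with $U(H,J)\neq\emptyset$. Let $T$ be a positive integer and let $M,\eta>0$. Then there is an admissible $H'\equiv H\bmod z^T$ with $U(H',J)\neq\emptyset$, such that $\|x_{H'}\|_{\ell^2}>M$ with probability greater than $1-\eta$.
\end{proposition}

\begin{proof}
For an admissible $H$ and an open interval $L$, define the random variable
$$
\calE(H,L):=\begin{cases}\int_{U(H,L)}|x_H|^2&\textrm{if }\|x_H\|_{\ell^2}\leq M,\\ \infty&\textrm{otherwise.}\end{cases}
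$$

{\em Step 1.} Apply Lemma~\ref{lem_disc} with $J$, $\varphi_1$ and $\Pi_{\rm k}$. Each compact $F\subset U(H,J)$ lies in $U(H_k,\alpha J)$ for large $k$. In particular, the latter set is nonempty. We claim that for every seed,
\begin{equation}\label{eq_s1}
\liminf_{k\to\infty}\calE(H_k,\alpha J)\geq\gamma\,\calE(H,J).
\end{equation}
If $\|x_H\|_{\ell^2}>M$, then $\calE(H_k,\alpha J)=\infty$ for large $k$ by \eqref{eq_causal}. Otherwise, it suffices to consider a subsequence along which $\|x_{H_k}\|_{\ell^2}\leq M$. The functions $Hx_{H_k}$ are then bounded in $H^2$. By \eqref{eq_causal} they converge coefficientwise, and hence weakly, to $Hx_H=x_H$. Since $x_{H_k}$ lies in the range of $H_k$, Lemma~\ref{lem_disc}(2) and \eqref{eq_ratio} give
$$
|x_{H_k}|^2\geq(\gamma-o(1))\,|Hx_{H_k}|^2\quad\textrm{almost everywhere on }F,
$$
with a uniform $o(1)$. Weak lower semicontinuity of the norm now yields
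$$
\liminf_k\int_F|x_{H_k}|^2\geq\gamma\int_F|x_H|^2 .
$$
Letting $F$ exhaust $U(H,J)$ proves \eqref{eq_s1}.

{\em Step 2.} Now let $H$ be any admissible matrix with $U(H,\alpha J)\neq\emptyset$. Apply Lemma~\ref{lem_disc} with $\alpha J$, $\varphi_2$ and $\Pi_{\rm r}$. The plant is unchanged, so $x_{H_k}=x_H$. If $F\subset U(H,\alpha J)$ is compact, then for large $k$,
$$
F_k:=\{\omega\in F:\omega^{N_k}\in\Lambda\}\subset U(H_k,J).
$$
The functions $\mathbf 1_\Lambda(\omega^{N_k})$ tend weak-$\ast$ in $L^\infty$ to the constant $\rho$, as their Fourier coefficients show. So $\int_{F_k}f\to\rho\int_Ff$ for all $f\in L^1$. It follows that $U(H_k,J)\neq\emptyset$ for large $k$, and that for every seed,
\begin{equation}\label{eq_s2}
\liminf_{k\to\infty}\calE(H_k,J)\geq\rho\,\calE(H,\alpha J).
\end{equation}

{\em Step 3.} In both steps, an infinite value of $\calE$ stays infinite for all large $k$. Fix $\theta\in(1,\gamma\rho)$. Perform Step~1 and then Step~2, each with a sufficiently large $k$. This leaves $H$ unchanged modulo $z^T$ and keeps $U(H,J)$ nonempty. By \eqref{eq_s1} and \eqref{eq_s2}, it multiplies $\calE(H,J)$ by at least $\theta$, outside an event of arbitrarily small probability.

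A nonzero $H^2$ function cannot vanish on an arc. So for the given $H$, $\calE(H,J)>0$ almost surely. Choose $j$ such that $\theta^j\calE(H,J)>M^2$ with probability greater than $1-\eta/2$. Repeat the pair of steps $j$ times, with exceptional events of total probability less than $\eta/2$. The resulting $H'$ has $\calE(H',J)>M^2$ with probability greater than $1-\eta$. This inequality forces $\|x_{H'}\|_{\ell^2}>M$.
\end{proof}

\begin{theorem}\label{thm_no}
Let $0<b<(1+e^2)^{-1/2}$. For every controller, possibly informed and randomized, there are a real plant $P\in\mS_b$ and a real disturbance supported at time $0$, both nonrandom, such that $w\notin\ell^2$ almost surely.
\end{theorem}

\begin{proof}
Start with $T_0:=1$ and $H^{(0)}:=\sm{0&z\\0&1}$, for which $U(H^{(0)},J)=\mT$. For $j\geq1$, Proposition~\ref{prop_pump} gives an admissible $H^{(j)}\equiv H^{(j-1)}\bmod z^{T_{j-1}}$ with $U(H^{(j)},J)\neq\emptyset$, and then a time $T_j>T_{j-1}$, such that
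$$
\|x_{H^{(j)}}\|_{T_j}>j\quad\textrm{with probability greater than }1-2^{-j}.
$$
The plants of the $H^{(j)}$ converge coefficientwise to a real plant $P$, and $P\in\mS_b$ by Lemma~\ref{lem_model}. It agrees with the plant of $H^{(j)}$ modulo $z^{T_j}$. By \eqref{eq_causal}, its signal $x$ satisfies the displayed estimate for every $j$. Hence $x\notin\ell^2$ almost surely, and the same holds for $w=x+d$.
\end{proof}

\section{A rate of growth that cannot be avoided}\label{sec_lower}

The preceding argument gives no rate, since the integers $N_k$ are not controlled. We now use a different family of scalar plants. At each time scale, we may add a pair of unstable poles or zeros, hidden behind a delay.

\begin{notation}
Fix an integer $q\geq10$. For $k\geq1$, put
$$
\delta_k:=16^{-k},\qquad r_k:=1-\delta_k,\qquad T_k:=q\,16^k .
$$
Starting with $G_0:=\sm{0\\1}$, we define $G_k:=M_kG_{k-1}$. At step $k$ we may {\em pass}, which means that $M_k=I$. Alternatively we may {\em act at} a point $\zeta$ with $|\zeta|=r_k$, which means that
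$$
M_k:=B_kI+g_kE_k .
$$
Here
$$
B_k:=\frac{(z-\zeta)(z-\overline\zeta)}{(1-\overline\zeta z)(1-\zeta z)},\qquad
g_k:=\frac{z^{T_k}}{100}\Big(\frac{\delta_k}{1-\overline\zeta z}+\frac{\delta_k}{1-\zeta z}\Big),
$$
and $E_k$ is one of $\sm{0&1\\0&0}$ and $\sm{0&0\\1&0}$, chosen so that
\begin{equation}\label{eq_E}
|E_kG_{k-1}(\zeta)|\geq|G_{k-1}(\zeta)|/\sqrt2 .
\end{equation}
Let $P_k$ be the first entry of $G_k$ divided by the second.
\end{notation}

When we act, $\det M_k=B_k^2$. Together with \eqref{eq_E} and conjugate symmetry, this shows that $G_k$ has no zero in $\overline\mD$. Each $P_k$ is real, rational and strictly causal, and $P_k\equiv P_{k-1}\bmod z^{T_k}$. Since $E_k^2=0$, acting at $\zeta$ gives
\begin{equation}\label{eq_E0}
E_kG_k(\zeta)=0 .
\end{equation}

We will use the corona theorem with bounds \cite{Car}, \cite[Appendix~3]{Nik}: if a column $G$ over $H^\infty$ satisfies $\eta\leq|G|\leq1$ in $\mD$, then it has a left inverse over $H^\infty$ of norm at most an absolute constant times $\eta^{-4}$.

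\begin{proposition}\label{prop_margin}
There is an absolute constant $c_1>0$ such that, for all choices and all $N$, $P_N\in\mS_b$ whenever $b\leq e^{-c_1q}$.
\end{proposition}

\begin{proof}
The symbol $\lesssim$ hides absolute constants, and $\calP$ denotes the Poisson integral. We will prove that
\begin{equation}\label{eq_defect}
\calP[\log|G_N|](z)-\log|G_N(z)|\lesssim q\qquad(z\in\mD).
\end{equation}
Let $\Theta$ be the outer function with $|\Theta|=|G_N|$ on $\mT$. By \eqref{eq_defect}, $e^{-O(q)}\leq|G_N/\Theta|\leq1$ in $\mD$. The corona theorem then supplies a model of $P_N$ in $\calM_b$, and Lemma~\ref{lem_model} finishes the proof.

The left side of \eqref{eq_defect} equals $\sum_{k\leq N}\Delta_k(z)$, where
$$
\Delta_k:=\calP[h_k]-h_k,\qquad h_k:=\log\big(|G_k|/|G_{k-1}|\big).
$$
Steps at which we pass contribute nothing. Put $\delta:=1-|z|$ and $s_k:=\min\{\delta/\delta_k,\delta_k/\delta\}$. The definitions give
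\begin{equation}\label{eq_basic}
|B_k(z)|\geq\Big(\frac{1-s_k}{1+s_k}\Big)^2,\qquad |g_k(z)|\leq\frac{\min\{1,\delta_k/\delta\}}{50},\qquad \int_\mT|g_k|^2\lesssim\delta_k ,
\end{equation}
and also $|B_k'|+|g_k'|\lesssim q/\delta_k$ in $\overline\mD$. In particular, $f_k:=g_k/B_k$ satisfies $|f_k|\leq1/10$ wherever $s_k\leq1/4$.

We first control the direction of $G_k$. Let $\chi(x,x'):=|\det[x\ x']|/(|x||x'|)$ be the chordal distance between the lines through $x$ and $x'$. For $|f|,|f'|\leq1/10$ and $E=E_k$, we have
\begin{align*}
\chi\big((I+fE)x,(I+fE)x'\big)&\leq2\chi(x,x'),\\
\chi\big((I+fE)x,(I+f'E)x\big)&\leq2|f-f'| .
\end{align*}
Let $L_k$ be the Lipschitz constant of the line through $G_k(z)$ on the annulus $\Omega_k:=\{1-\delta_k/4\leq|z|\leq1\}$, with $L_0=0$. These annuli decrease, and $f_k$ has Lipschitz constant $\lesssim q/\delta_k$ on $\Omega_k$. Hence $L_k\leq2L_{k-1}+O(q/\delta_k)$, and so
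\begin{equation}\label{eq_lip}
L_k\lesssim q/\delta_k .
\end{equation}
We now estimate $\Delta_k(z)$ in three cases.

{\em Case 1: $\delta\leq\delta_k/4$.} By \eqref{eq_basic} and \eqref{eq_lip}, on $\Omega_k$ we have $|h_k|\lesssim1$, and $h_k$ has Lipschitz constant $\lesssim q/\delta_k$. Thus $|h_k(\omega)-h_k(z)|\lesssim(q|\omega-z|/\delta_k)^{1/2}$ for $\omega\in\mT$. The Poisson average at $z$ of $|\omega-z|^{1/2}$ is $\lesssim\delta^{1/2}$. So $\Delta_k(z)\lesssim(qs_k)^{1/2}$.

{\em Case 2: $\delta\geq4\delta_k$.} Here $|h_k(z)|\lesssim s_k$ by \eqref{eq_basic}. On $\mT$ we have $|h_k|\leq2|g_k|$, and the Poisson kernel at $z$ is at most $2/\delta$. The Cauchy--Schwarz inequality gives $\calP[|h_k|](z)\lesssim(\delta_k/\delta)^{1/2}$. So $\Delta_k(z)\lesssim s_k^{1/2}$.

{\em Case 3: $\delta_k/4<\delta<4\delta_k$.} This happens for at most one $k$. Since $|M_k|\leq2$, we have $\calP[h_k]\leq\log2$. Also $h_k(z)=\log|M_k(z)x|$, where $x:=G_{k-1}(z)/|G_{k-1}(z)|$. Let $c_2>0$ be a small absolute constant.

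If $z$ is at distance at least $c_2\delta_k/q$ from both $\zeta$ and $\overline\zeta$, then $|B_k(z)|\gtrsim q^{-2}$. Therefore $|M_k(z)x|\geq|\det M_k(z)|/2\gtrsim q^{-4}$.

Otherwise, by symmetry, we may assume that $|z-\zeta|<c_2\delta_k/q$. If $k\geq2$, both points lie in $\Omega_{k-1}$, and if $k=1$, then $G_{k-1}$ is constant. So \eqref{eq_E} and \eqref{eq_lip} give $|E_kx|\geq1/2$. The two fractions in $g_k$ have positive real part, and the first has real part at least $1/4$ at $z$. As $|z|\geq1-2\delta_k$, we get $|g_k(z)|\gtrsim e^{-4q}$. At $z$, the identity $E_kM_kx=B_kE_kx$ gives $|B_k|\leq2|M_kx|$. Consequently
$$
|g_k|/2\leq|g_kE_kx|\leq|M_kx|+|B_k|\leq3|M_kx| .
$$
In either situation, $\Delta_k(z)\lesssim q$.

Finally, $\sum_ks_k^{1/2}\lesssim1$. Summing the three cases proves \eqref{eq_defect}.
\end{proof}

Now fix a deterministic informed controller. Take $d=\sm{0\\a}$, with $a\in\{-1,1\}$ chosen so that $|u_0-a|\geq1$. Then $|x_0|\geq1$ for every plant.

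\begin{proposition}\label{prop_growth}
Suppose that the first $k_0\geq0$ steps have been made. For every $T$ beyond a bound depending only on $q$ and $k_0$, finitely many further steps lead to a plant for which $\|w\|_T\geq T^{q/12}$.
\end{proposition}

\begin{proof}
Let $N>k_0$ be the largest integer with $T_N\leq T$. For each plant $P_k$ of the construction, fix a controller $C_k$ with $\mu_{P_k,C_k}\geq e^{-c_1q}$. Put
$$
X_k:=H(P_k,C_k)\,x_{<T},
$$
where $x$ is the closed-loop signal for $P_k$. Then $X_k\equiv x\bmod z^T$ and $\|X_k\|_{\ell^2}\leq e^{c_1q}\|x\|_T$. Also, $X_k(z)$ is a multiple of $G_k(z)$ for each $z\in\mD$. Let
$$
m_k:=\max_{|z|=r_{k+1}}|X_k(z)| .
$$
By the maximum principle, $m_{k_0}\geq|x_0|\geq1$.

Let $k_0<k\leq N$. Choose $\zeta$ with $|\zeta|=r_k$ and $|X_{k-1}(\zeta)|=m_{k-1}$. Let $X'$ be the function $X_k$ that results from acting at $\zeta$. By \eqref{eq_E} and \eqref{eq_E0},
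$$
|X'(\zeta)-X_{k-1}(\zeta)|\geq|E_kX_{k-1}(\zeta)|\geq m_{k-1}/\sqrt2 .
$$
By \eqref{eq_causal}, $X'-X_{k-1}$ is divisible by $z^{T_k}$. The maximum principle for the quotient gives
$$
\max_{|z|=r_{k+1}}|X'-X_{k-1}|\geq\Big(\frac{r_{k+1}}{r_k}\Big)^{T_k}\frac{m_{k-1}}{\sqrt2}\geq\frac{e^{q/2}}{\sqrt2}\,m_{k-1}.
$$
So either acting at $\zeta$ or passing yields $m_k\geq(e^{q/2}/3)\,m_{k-1}$. We make that choice.

The Cauchy--Schwarz inequality gives $m_N\leq4^{N+1}\|X_N\|_{\ell^2}$. Since $q\geq10$, we have $e^{q/2}/12\geq e^{q/4}$. Thus for the plant $P_N$, $\|x\|_T$ is at least $e^{qN/4}$ times a positive constant depending only on $q$ and $k_0$. As $16^N>T/(16q)$ and $4\log16<12$, the claim follows.
\end{proof}

\begin{theorem}\label{thm_lower}
There are absolute constants $b_0,c>0$ with the following property. Let $0<b\leq b_0$. For every deterministic controller, possibly informed, there is a real unit impulse $d$ such that the inequality
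$$
\|w\|_T\geq T^{c\log(1/b)}
$$
holds
\begin{enumerate}
\item at any prescribed time $T\geq T_*(b)$, for some real rational $P\in\mS_b$;
\item at infinitely many times $T$, for one real plant $P\in\mS_b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $b_0:=e^{-10c_1}$, $c:=1/(24c_1)$ and $q:=\lfloor c_1^{-1}\log(1/b)\rfloor$. Part (1) follows from Propositions~\ref{prop_margin} and~\ref{prop_growth} with $k_0=0$.

For (2), apply Proposition~\ref{prop_growth} repeatedly, with increasing times $T$. After an application with time $T$, all later steps have $T_k>T$. By \eqref{eq_causal}, they do not change $\|w\|_T$. The coefficientwise limit of the plants belongs to $\mS_b$ by Lemma~\ref{lem_model}, and it has the required property.
\end{proof}

\section{A controller attaining this order of growth}\label{sec_upper}

We return to general $p$ and $m$.

\begin{notation}
For a matrix-valued formal series $F$, put
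$$
\|F\|_{[t]}:=\min\{\|F'\|_\infty:F'\textrm{ has entries in }H^\infty,\ F'\equiv F\bmod z^t\}.
$$
\end{notation}

The minimum exists by Montel's theorem. This seminorm is submultiplicative, and $\|z^sF\|_{[s+t]}=\|F\|_{[t]}$. For signals, $\|w\|_t\leq\|w\|_{[t]}\leq\sqrt t\,\|w\|_t$.

The next lemma says that a model which is accurate over $\ell$ steps can be used for $2\ell$ steps, at a cost independent of $\ell$.

\begin{lemma}\label{lem_double}
Let $(\tG,Y),(\tG',Y')\in\calM_b$, and put $\Phi:=I-\tG'Y\tG Y'$. If $\|\Phi\|_{[\ell]}\leq1/2$, then $\|(\tG Y')^{-1}\|_{[2\ell]}\leq12b^{-3}$.
\end{lemma}

\begin{proof}
We have $\|\Phi\|_\infty\leq2b^{-2}$. So $\Phi=\Phi_0+z^\ell\Phi_1$, where $\|\Phi_0\|_\infty\leq1/2$ and $\|\Phi_1\|_\infty\leq2b^{-2}+1/2$. With $S:=(I-\Phi_0)^{-1}$,
$$
(I-\Phi)^{-1}\equiv S+z^\ell S\Phi_1S\mod z^{2\ell}.
$$
The right side has norm at most $4+8b^{-2}\leq12b^{-2}$. It remains to note that $(\tG Y')^{-1}=(I-\Phi)^{-1}\tG'Y$.
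\end{proof}

\begin{definition}
Let $\calM\subset\calM_b$, and let $g\geq1$ be a nondecreasing function. A controller {\em has bound $g$ on $\calM$} if
$$
\|\tG w\|_t\leq1\quad\Longrightarrow\quad\|w\|_t\leq g(t)
$$
for all of its trajectories $w$, all $(\tG,Y)\in\calM$ and all $t\geq1$.
\end{definition}

\subsection{The basic controller}\label{subsec_basic}
Let $\calM\subset\calM_b$, and put $A:=1500\sqrt n\,b^{-10}$. The controller works in phases $k=0,1,2,\dots$. Phase $k$ consists of $n$ consecutive experiments of length $\ell=2^k$. These are numbered $i=kn+j$, where $1\leq j\leq n$.

At the starting time $t$ of a phase, choose $(\tG',Y')\in\calM$ with $\|\tG'w\|_t\leq1$. If there is no such model, set $u=0$ from then on.

At the starting time $\tau$ of experiment $i$, choose a column $\widehat w$ over $H^\infty$ with $\widehat w\equiv w\bmod z^\tau$ and $\|\widehat w\|_\infty=\|w\|_{[\tau]}$. During the experiment, enforce
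\begin{equation}\label{eq_law}
w\equiv\widehat w+A^iz^\tau h_j\mod z^{\tau+\ell},\qquad h_j:=\mathbf e_j+Y'v_j .
\end{equation}
Here $\mathbf e_j$ is the $j$th standard basis vector of $\mC^n$, and $v_j$ is an internal signal. This is a causal rule. Indeed, $Y_1'(0)$ is invertible, so at each time the upper $p$ rows of \eqref{eq_law} determine the next coefficient of $v_j$ from $y$. The lower $m$ rows then define $u$.

\begin{proposition}\label{prop_basic}
This controller has bound $g_b(t):=(4t)^{n\log_2A}$ on $\calM$.
\end{proposition}

\begin{proof}
Let $(\tG,Y)\in\calM$ and $\|\tG w\|_t\leq1$. Since $\tD(0)$ is invertible, we can redefine $y_s$ successively for $s\geq t$ so that $(\tG w)_s=0$. This does not affect $w_{<t}$. So we may assume that $\|\tG w\|_{\ell^2}\leq1$. In particular, a model is found in every phase.

Let $W_i$ be the value of $\|w\|_{[\tau+\ell]}$ at the end of experiment $i$, and let $W_0:=0$. We prove by induction that in each phase,
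\begin{equation}\label{eq_ind}
\|(\tG Y')^{-1}\|_{[\ell]}\leq12b^{-3}\quad\textrm{and}\quad W_i\leq26b^{-4}A^i .
\end{equation}
In phase $0$, the first inequality holds because $(\tG Y')(0)=\tD(0)\tD'(0)^{-1}$.

Suppose that the first inequality holds in phase $k$, and that the second holds for $W_{i-1}$, where $i=kn+j$. Let $(\tG'',Y'')$ be the model chosen for phase $k+1$, and let $F$ be either $\tG$ or $\tG''$. Then $\|Fw\|_{\tau+\ell}\leq1$. As $\tau+\ell\leq i2^k\leq4^i$, we get $\|Fw\|_{[\tau+\ell]}\leq2^i$. Multiplying \eqref{eq_law} by $F$ gives
\begin{equation}\label{eq_small}
\|Fh_j\|_{[\ell]}\leq A^{-i}(2^i+W_{i-1})\leq28b^{-4}/A=:\sigma<1 .
\end{equation}
Now $\tG Y'v_j=\tG h_j-\tG\mathbf e_j$. So $\|v_j\|_{[\ell]}\leq24b^{-3}$ and $\|h_j\|_{[\ell]}\leq25b^{-4}$. Therefore
$$
W_i\leq W_{i-1}+25b^{-4}A^i\leq26b^{-4}A^i .
$$
Thus \eqref{eq_small} and the second inequality in \eqref{eq_ind} hold throughout phase $k$.

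Collect the columns $h_j$ and $v_j$ into matrices $h$ and $V$, so that $h=I+Y'V$. By \eqref{eq_small}, both $\|\tG h\|_{[\ell]}$ and $\|\tG''h\|_{[\ell]}$ are at most $\sqrt n\,\sigma$. Put $Z:=(I-Y\tG)Y''$. Then $\tG Z=0$ and $\|Z\|_\infty\leq2b^{-2}$. Hence $VZ=(\tG Y')^{-1}\tG hZ$, and
$$
\Phi:=I-\tG''Y\tG Y''=\tG''Z=\tG''hZ-\tG''Y'(\tG Y')^{-1}\tG hZ .
$$
It follows that
\begin{equation}\label{eq_Phi}
\|\Phi\|_{[\ell]}\leq2b^{-2}\sqrt n\,\sigma\,(1+12b^{-4})\leq728\sqrt n\,b^{-10}/A\leq1/2 .
\end{equation}
Lemma~\ref{lem_double} now gives the first inequality in \eqref{eq_ind} for phase $k+1$. This completes the induction.

If time $t-1$ lies in phase $k$, then $2^k\leq t$. Consequently
$$
\|w\|_t\leq W_{(k+1)n}\leq A^{n(k+2)}\leq g_b(t).\qedhere
$$
\end{proof}

\subsection{Unknown disturbance size and unknown margin}
Both are handled by restarts. To {\em start a controller at time $\tau$ with level $\lambda>0$} means to arrange that
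$$
w=w_{<\tau}+\lambda z^\tau w',
$$
where $w'$ is a trajectory of that controller. If it has bound $g$, we say that it {\em fails} at time $t\geq\tau$ if the input it proposes at that time would make $\|w'\|_{t-\tau+1}>g(t-\tau+1)$. A failure forces $\|\tG w'\|_{t-\tau+1}>1$ for every model in $\calM$. This quantity does not involve the proposed input. So whichever $u_t$ is actually applied, a failure at time $t$ implies
\begin{equation}\label{eq_fail}
\lambda<\|\tG w\|_{t+1}+\|w\|_\tau\quad\textrm{for all }(\tG,Y)\in\calM .
\end{equation}

\begin{lemma}\label{lem_gain}
Suppose that $\calM\subset\calM_b$ contains a model with $\tG=[\,-I\ \ 0\,]$, and that some controller has bound $g$ on $\calM$. Then there is a controller whose trajectories satisfy
$$
\|w\|_t\leq36b^{-1}g(t)^2\|\tG w\|_t\qquad(t\geq1,\ (\tG,Y)\in\calM).
$$
\end{lemma}

\begin{proof}
Apply $u=0$ until the first time $\tau$ with $y_\tau\neq0$. At that time, and at each later time $\tau$ of failure, start the given controller afresh with level $\lambda:=2(\|w\|_\tau+|y_\tau|)$. The failed proposal is discarded. A run cannot fail at its first step, since $|y_0'|\leq1/2$ and $\calM$ contains the model above. While a run lasts,
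\begin{equation}\label{eq_run}
\|w\|_t\leq2\lambda g(t).
\end{equation}
It remains to bound $\lambda$ in terms of $\varepsilon:=\|\tG w\|_{\tau+1}$.

For the first run, $\lambda\leq2\varepsilon/b$ by \eqref{eq_step}. For a later run, let $\lambda^-$ be the previous level. Then \eqref{eq_fail} gives $\lambda^-<\varepsilon+\lambda^-/2$. So $\|w\|_\tau\leq4g(\tau)\varepsilon$ by \eqref{eq_run}, and $|y_\tau|\leq5g(\tau)\varepsilon/b$ by \eqref{eq_step}. Hence $\lambda\leq18g(\tau)\varepsilon/b$. Substituting in \eqref{eq_run} proves the claim.
\end{proof}

\begin{theorem}\label{thm_upper}
There is a constant $K$, depending only on $p+m$, such that the following hold.
\begin{enumerate}
\item For each $b\in(0,1]$, some controller achieves
$$
\|w\|_t\leq(2t)^{K\log(2/b)}\|d\|_t
$$
for all $P\in\mS_b$, all $d$ and all $t\geq1$.
\item One controller, independent of $b$, achieves $\|w\|_t=O(t^{K\log(2/b)})$ for all $b\in(0,1]$, $P\in\mS_b$ and $d\in\ell^2$. The implied constant may depend on $P$ and $d$.
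\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Lemma~\ref{lem_model}, Proposition~\ref{prop_basic} with $\calM=\calM_b$, and Lemma~\ref{lem_gain}.

For (2), put $\beta_i:=2^{-2^i}$ for $i\geq0$. Divide time into rounds $j=1,2,\dots$, starting at the times given by
$$
\tau_1:=0,\qquad \tau_{j+1}:=\tau_j+\lceil a_j\rceil,\qquad a_j:=j+\|w\|_{\tau_j}.
$$
Round $j$ begins with the basic controller for $\calM_{\beta_0}$. If the controller for $\calM_{\beta_i}$ fails at time $t$, apply $u_t=0$, and start the one for $\calM_{\beta_{i+1}}$ at time $t+1$, unless the round has ended. A run starting at time $\tau$ in round $j$ has level $j+\|w\|_\tau$.

Let $P\in\mS_b$ and $j\geq\|d\|_{\ell^2}$. Let $i_*$ be the first index with $\beta_{i_*}\leq b$. By \eqref{eq_fail}, run $i_*$ cannot fail. By \eqref{eq_step}, up to time $t$ run $i$ multiplies $j+\|w\|$ by at most $4g_{\beta_i}(t)/b$, including its step of failure. Moreover, $\sum_{i\leq i_*}\log(2/\beta_i)\leq8\log(2/b)$. Hence
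$$
j+\|w\|_t\leq K_0\,t^\kappa a_j\qquad(\tau_j<t\leq\tau_{j+1}).
$$
Here $K_0$ depends only on $b$ and $n$, and $\kappa$ is $\log(2/b)$ times a constant depending only on $n$. Since $a_j\leq\tau_{j+1}$, we obtain $a_{j+1}\leq1+K_0\tau_{j+1}^{\kappa+1}$. Using the same estimate in round $j+1$ gives $\|w\|_t=O(t^{2\kappa+1})$.
\end{proof}

\subsection{The optimal gain for dilated plants}
Let $0<r<1$. The plants $P(rz)$ with $P\in\mS_b$ admit closed loops that decay at the rate $r^t$. Let $\Gamma(b,r)$ be the infimum of the numbers $\Gamma$ for which some controller achieves
$$
\|w\|_{\ell^2}\leq\Gamma\,\|d\|_{\ell^2}
$$
for all of these plants and all $d\in\ell^2$.

\begin{theorem}\label{thm_dilated}
There are an absolute constant $c>0$ and a constant $K$ depending only on $p+m$ such that
$$
(1-r)^{-c\log(1/b)}\leq\Gamma(b,r)\leq(1-r)^{-K\log(2/b)} .
$$
The upper bound holds for $0<b\leq1$ and $1-b/3\leq r<1$. The lower bound holds for $0<b\leq b_0$ and $r_*(b)\leq r<1$, where $r_*(b)<1$, and it persists if only real rational plants are allowed.
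\end{theorem}

\begin{proof}
For the upper bound, let $\calM$ consist of the pairs $(\tG(rz),Y(rz))$ with $(\tG,Y)\in\calM_b$. Run the controller of Subsection~\ref{subsec_basic} until the end of the first phase with $\ell\geq(1-r)^{-4}$. This occurs at a time $\tau\leq4n(1-r)^{-4}$. Choose the next model $(\tG'',Y'')$ as before, and from then on enforce $w=w_{<\tau}+z^\tau Y''v$.

As in the proof of Proposition~\ref{prop_basic}, it suffices to consider $(\tG,Y)\in\calM$ with $\|\tG w\|_{\ell^2}\leq1$. The function $\Phi$ in \eqref{eq_Phi} is the dilation of a function of norm at most $2b^{-2}$. So its Taylor coefficients satisfy $|\Phi_j|\leq2b^{-2}r^j$. Its Fej\'er mean $\sum_{j<\ell}(1-j/\ell)\Phi_jz^j$ has norm at most $\|\Phi\|_{[\ell]}\leq1/2$. Therefore
$$
\|\Phi\|_\infty\leq\frac12+\frac{2}{b^2\ell}\sum_{j\geq0}jr^j\leq\frac12+\frac{2(1-r)^2}{b^2}<\frac34 .
$$
Thus $\|(\tG Y'')^{-1}\|_\infty\leq4/b$. From $z^\tau\tG Y''v=\tG w-\tG w_{<\tau}$ we get $\|w\|_{\ell^2}\leq9b^{-2}g_b(\tau)$. So this controller has the constant bound $9b^{-2}g_b(\tau)$ on $\calM$, and Lemma~\ref{lem_gain} gives the upper bound.

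For the lower bound, let $(c_t)$ be any controller, and define another one by
$$
u_t=r^{-t}c_t(y_0,ry_1,\dots,r^ty_t).
$$
Apply Theorem~\ref{thm_lower}(1) to it with $T:=\lfloor(1-r)^{-1}\rfloor$. We obtain a real rational plant $P$, a unit impulse $d$ and a trajectory $w$. Then $w(rz)$ is the closed-loop trajectory of $(c_t)$ with the plant $P(rz)$ and the same impulse. For $r\geq1/2$, its norm is at least $r^T\|w\|_T\geq\|w\|_T/4$. The claim follows for $r$ near $1$, with half the constant $c$ of Theorem~\ref{thm_lower}.
\end{proof}

\section{A numerical example}\label{sec_example}

Take $p=m=1$ and $b=1/3$. A loop with this stability margin has a gain margin of at least $(1+b)/(1-b)=2$ and a phase margin of at least $2\arcsin b>38^\circ$; see \cite{VinBook}. So every plant in $\mS_{1/3}$ has a linear controller that is satisfactory by the classical criteria.

Here $R=\sqrt8>2.828$. In Subsection~\ref{subsec_param} we may take
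$$
R_1=2.8,\qquad \alpha=1.2,\qquad \rho=0.822,\qquad J=(0.999,1.001).
$$
Indeed, $1-\log\alpha/\log R_1>0.8229$ and $R_1\sup J<2.803$. Also $\gamma>1.2197$, so that $\gamma\rho>1.002$ and \eqref{eq_gamma} holds.

The construction starts from the unit delay $P=z$. Each change of the plant raises the energy on the current set of frequencies by almost $22\%$. Each change of the certificate gives up less than $18\%$ of that energy, and restores the margin on the frequencies that remain. The net gain of about $0.2\%$ per cycle is enough to defeat any controller.

\end{document}
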